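# Self-Play REINFORCE with Exploring Starts Solves Turn-Based Zero-Sum Stopping Games at Any Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players who both run tabular softmax REINFORCE, each with an *arbitrary* constant learning rate, converge almost surely to minimax play in finite turn-based zero-sum stochastic games with terminal payoffs. We prove this under two assumptions: every state can start an episode, and every move can end the episode with a positive reward for the player who made it. The second holds for any discounted game once it is written with random stopping and rewards are shifted by constants. The game may have cycles and arbitrary ties. No critic, regularizer, averaging or separation of time scales is used.

The proof rests on two effects of a constant learning rate. **First**, when the unlikely actions have comparable probabilities, sampling noise carries out any chosen strategy-improvement step with probability bounded below, however deterministic the policies have become. **Second**, the algorithm restores this comparability by itself. Together these give a last-iterate rate $T^{-\alpha}$, where $\alpha>0$ depends on the game and the learning rates, and cumulative exploitability $O(\log T)$ almost surely.

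## 1 Introduction

The simplest way to learn a game is to let two copies of REINFORCE (Williams, 1992) play each other and reinforce their moves by the outcome. It is unclear why this should work. Each learner faces an opponent who adapts as quickly as it does, and no quantity improves monotonically.

For a single learner, constant learning rates are now known to be safe in several settings. Mei et al. (2024) proved almost sure convergence in bandits with distinct means. Robertson et al. (2025) allowed ties and extended the result to finite-horizon Markov decision processes (MDPs) by backward induction. There are also bandit results with linear features (Lin et al., 2025) and in continuous time (Jia and Ouyang, 2026). In all of these, a learner eventually faces a fixed ranking of its actions. Against a second learner, in a game whose positions can recur, rankings can keep reversing.

We show that REINFORCE converges nevertheless. For finite turn-based zero-sum games with exploring starts and rewarded stopping (Assumptions 3.1 and 3.2), we make three contributions.

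i) We prove that the last iterate of self-play converges almost surely to the set of minimax policies, for all constant learning rates and initializations. We also give a polynomial high-probability bound that covers all later iterates at once.

ii) We identify the mechanism: REINFORCE acts as a randomized strategy-improvement algorithm, and its sampling noise supplies the randomization (Lemma 3.4).

iii) We prove an alignment property. Near an equilibrium, the logit gaps of all states reach a common value up to a bounded error, even when actions are tied (Lemma 3.5).

To our knowledge, earlier global guarantees for independent learning in zero-sum stochastic games all change the algorithm. They use **(i)** projected updates, forced exploration and widely separated learning rates (Daskalakis et al., 2020); **(ii)** value estimates, as in Wei et al. (2021), Sayin et al. (2021) and Donmez et al. (2026); or **(iii)** regularization with decaying step sizes (Cai et al., 2023). Those works also cover simultaneous moves, which we do not. Giannou et al. (2022) prove local convergence of policy gradient methods in general stochastic games.

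Our outer argument is a known one: a finite improvement path is followed with probability bounded below, and its endpoint is absorbing. It appears in Young (1993), Arslan and Yüksel (2017), and Oliviers and Vinnicombe (2026). The path is that of Hoffman and Karp (1966). From Mei et al. (2024) and Robertson et al. (2025) we take the conservation of logit sums and the route from convergence to logarithmic cumulative error. The new step is to show that unmodified REINFORCE follows such a path with a probability that is uniform over its unbounded parameter space.

## 2 Challenges of Self-Play

### 2.1 Improvement Can Cycle

Consider the following game, in the spirit of Condon (1993), with discount $0.9$. The maximizer owns $h_1,h_2$ and the minimizer owns $l_1,l_2$.

- At $h_j$, *quit* ends the game with reward $0$, and *enter* gives $-1$ and leads to $l_j$.
- At $l_j$, *return* gives $0$ and leads to $h_j$, and *cross* gives $2$ and leads to $h_{3-j}$.

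Suppose $h_1$ enters, $h_2$ quits, and both $l_j$ return. Then $V(h_1)=-1/0.19<-5$. Each of the following successive switches strictly benefits the player who makes it.

1. $l_2$ crosses, since $2+0.9V(h_1)<0$.
2. $h_1$ quits, since $0>V(h_1)$.
3. $h_2$ enters, since $-1+0.9\cdot2>0$.
4. $l_2$ returns, since $0.9\cdot0.8<2$.

This is the starting profile with the indices exchanged, so four more switches close a cycle.

### 2.2 Limitations of Existing Analyses

The example has no last layer from which to start an induction, and no potential that increases with every improvement. Convergence must therefore depend on the *order* of the switches.

REINFORCE has no explicit control of this order. An action whose logit trails by $m$ needs about $e^m$ episodes to move. Unequal logit gaps could therefore impose a cyclic order forever. Ties make matters harder, since tied logits fluctuate like random walks. We need to control all the gaps simultaneously, up to an additive constant.

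## 3 The Self-Play Setting

### 3.1 Games and Algorithm

The finite state space $\mathcal S$ is divided between players $+$ and $-$. State $s$ has an action set $\mathcal A_s$ of finite size $K_s\ge2$, and $K:=\max_sK_s$. An episode starts at $s_0\sim\rho$. The owner of the current state picks an action. The game then moves to a new state or ends with a bounded random payoff $G$, according to a law that depends only on the current state and action.

The players' rewards are $G+\kappa_+$ and $-G+\kappa_-$, where $\kappa_\pm$ are fixed offsets, possibly zero. We write $G_s$ and $\eta_s>0$ for the reward and the learning rate of the owner of $s$. Let $R$ bound $|G|$ and $|G_s|$.

**Assumption 3.1** (Exploring starts). $\rho(s)>0$ for every $s$.

**Assumption 3.2** (Rewarded stopping). After each $(s,a)$, with positive probability the episode ends at once with $G_s>0$.

A discounted game with rewards $r$ keeps its values if we stop after each move with probability $1-\gamma$ and pay $r(s,a)/(1-\gamma)$. Assumption 3.2 then holds for all large enough offsets. It holds without offsets in a win/draw/loss game if each move has a small chance of being followed by adjudication with a fair coin.

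**Algorithm 1** (Self-play REINFORCE). For $t=0,1,\dots$, play one episode $(s_h,a_h)_{h<N}$ with $\pi_t(a|s)\propto e^{\theta_t(s,a)}$, and set
$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_sG_s\sum_{h<N}\mathbb I[s_h=s]\big(\mathbb I[a_h=a]-\pi_t(a|s)\big).$$

Each player uses only its own states, moves and reward. The update conserves $\sum_a\theta(s,a)$, so without loss of generality these sums are zero.

Let $V^\pi$ and $Q^\pi$ denote expected payoffs. Let $A^\pi(s,a):=\pm(Q^\pi(s,a)-V^\pi(s))$, with the sign of the owner of $s$. The *exploitability* of $\pi=(\pi_+,\pi_-)$ is
$$\mathrm{Gap}(\pi):=\max_s\Big[\max_{\mu}V^{\mu,\pi_-}(s)-\min_{\mu}V^{\pi_+,\mu}(s)\Big].$$
For a deterministic profile $\sigma$, action $b$ is *improving* at $s$ if $A^\sigma(s,b)>0$.

A *menu* $B$ is a choice of nonempty sets $B_s\subseteq\mathcal A_s$, with $k_s:=|B_s|$. The game restricted to $B$ has a value $V^B$, the unique solution of its minimax Bellman equation (Shapley, 1953). An action in $B_s$ is *$B$-optimal* if it attains the maximum or minimum in that equation. A *mistake* is an action that is not optimal for the full menu.

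Throughout, $c$ and $C$ are positive constants that depend on the game, the offsets and the learning rates. Where a statement fixes a tolerance $M$, they may depend on $M$ too. They never depend on $\theta$ or on the levels $L$ and $n$ below.

### 3.2 A Switching Lemma

**Definition 3.3** (Alignment). Let $L,M\ge0$ and let $\sigma(s)\in B_s$ for all $s$. We call $\theta$ *$(L,M)$-aligned on $B$ with leader $\sigma$* if the margins $\theta(s,\sigma(s))-\theta(s,b)$ are

- at least $L-M$ for all $b\ne\sigma(s)$, and
- at most $L+M$ for all $b\in B_s\setminus\{\sigma(s)\}$.

To obtain a rate, we must track how far an unsuccessful stretch of learning can push the parameters. For a small constant $\beta\in(0,1/2]$, fixed in Appendix A, put
$$p_t(s,a):=\pi_t(a|s)(1-\pi_t(a|s)),\qquad \Lambda(\theta):=\sum_{s,a}e^{-\beta K_s\theta(s,a)},$$
$$w_t:=\sum_{s,a}p_t(s,a)e^{-\beta K_s\theta_t(s,a)},\qquad \mathrm{cost}(\tau):=\mathbb E\sum_{t<\tau}w_t .$$
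The cost of a stopping time controls both its length and the growth of $\Lambda$ (Lemma A.3).

**Lemma 3.4** (Switching). *Under Assumptions 3.1 and 3.2, for every $M$ there are $L_M$ and $M'$ with the following property. Let $\theta_0$ be $(L,M)$-aligned on $B$ with leader $\sigma$, where $L\ge L_M$. Let $b\in B_s$ be improving at $s$, and let $\tilde\theta$ be $\theta_0$ with the logits of $(s,\sigma(s))$ and $(s,b)$ exchanged. Then some stopping time $\tau$ satisfies*
$$\mathrm{cost}(\tau)\le C\Lambda(\theta_0),\qquad \mathbb P\big(\|\theta_\tau-\tilde\theta\|_\infty\le M'\big)\ge c .$$

*Proof sketch.* No unlikely action is sampled much more often than $b$, and one rewarded sample moves a logit by a constant. A bounded run of luck therefore gives $b$ a head start. From then on, $b$ overtakes $\sigma(s)$ so quickly that the other logits barely move. Conservation of the logit sum leaves the old leader where $b$ began. See Appendix B.

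### 3.3 An Alignment Lemma

**Lemma 3.5** (Alignment). *Under Assumptions 3.1 and 3.2, there are constants $L_0,M_0,M_1$ with the following property. Let $B$ be a menu and $L\ge L_0$. Let $z_0(s,\cdot)$ be $\theta_0(s,\cdot)$ minus its average over $B_s$. Suppose that*

*(a) $z_0(s,a)\ge-L/k_s$ for $a\in B_s$;*

*(b) $z_0(s,a)\le-L/k_s$ for $a\notin B_s$;*

*(c) $z_0(s,a)\le-M_0$ for every $a\in B_s$ that is not $B$-optimal.*

*Then there is a stopping time of cost at most $C(\Lambda(\theta_0)+e^{\beta L})$ at which the following holds with probability at least $1/2$. The parameter is $(L,M_1)$-aligned on $B$ with a $B$-optimal leader, and every action for which (b) is an equality has margin at most $L+M_1$.*

*Proof sketch.* A logit slows down exponentially as it falls. A logit with no appreciable upward drift therefore spends most of its time near the lowest level it has had time to reach. This is true whether it drifts downward or only fluctuates. All states share the same episode count, so after about $e^L$ episodes all margins in the menu are typically $L+O(1)$. See Appendix C.

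## 4 Convergence in Turn-Based Games

**Theorem 4.1** (Convergence of self-play). *Consider a finite turn-based zero-sum game satisfying Assumptions 3.1 and 3.2, and any constant learning rates. There is $\alpha>0$ such that, for every $\theta_0$, some $C_{\theta_0}<\infty$ satisfies*
$$\mathbb P\Big(\sup_{t\ge T}\mathrm{Gap}(\pi_t)>C_{\theta_0}T^{-\alpha}\Big)\le C_{\theta_0}T^{-\alpha}\qquad\text{for all }T\ge1. \tag{1}$$
*In particular, $\mathrm{Gap}(\pi_t)\to0$ almost surely. Moreover,*
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t<T}\mathrm{Gap}(\pi_t)\le C\quad\text{almost surely.} \tag{2}$$

The theorem follows from a statement that is uniform in the starting point.

**Proposition 4.2** (Uniform chance of success). *Under the same assumptions, for every $\theta_0$ and $n\ge1$ there is a stopping time $\tau$ with $\mathrm{cost}(\tau)\le C(\Lambda(\theta_0)+e^{\beta n})$ and*
$$\mathbb P\big(\theta_\tau(s,a)\le-n/K+C\text{ for every mistake }(s,a)\big)\ge c.$$

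*Proof sketch.* Begin with a menu of one greedy action per state. By Lemma 3.4, the process may follow an improvement path to an equilibrium of the restricted game. By Lemma 3.5, the margins in the menu then grow together until they meet the margin of an excluded action. Add that action to the menu and repeat. After boundedly many rounds the menu is full. See Appendix D.

*Proof of Theorem 4.1.* Let $\varepsilon(\pi)$ be the sum of $\pi(a|s)$ over all mistakes. By Lemma A.4(i), it suffices to bound $\varepsilon(\pi_t)$.

Fix a large integer $n$. Apply Proposition 4.2 repeatedly until the first success, at most $n$ times, and let $\tau$ be the total time. By the strong Markov property, all attempts fail with probability at most $(1-c)^n$.

By Lemma A.3, each attempt multiplies $\mathbb E\Lambda+e^{\beta n}$ by at most a constant. Hence $\mathrm{cost}(\tau)$ and $\mathbb E\sup_{t\le\tau}\Lambda(\theta_t)$ are at most $e^{Cn}\Lambda(\theta_0)$. Markov's inequality and Lemma A.3 give
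$$\mathbb P(\tau>C_0e^{C_1n})\le2e^{-n},$$
where only $C_0$ depends on $\theta_0$.

After a success, stop when the logit of some mistake exceeds $-n/(2K)$. The logits at each state sum to zero, so $\pi(a|s)\le e^{\theta(s,a)}$. Until we stop, therefore, $\varepsilon(\pi_t)\le Ce^{-n/(2K)}$. By Lemma A.4(ii), every mistake then has advantage at most $-c$. Apply Lemma A.2 to the negative of each mistake's logit. The probability of ever stopping is at most $Ce^{-\beta n/(2K)}$. Thus
$$\mathbb P\Big(\sup_{t\ge C_0e^{C_1n}}\varepsilon(\pi_t)>Ce^{-n/(2K)}\Big)\le(1-c)^n+2e^{-n}+Ce^{-\beta n/(2K)} .$$
Taking $n=\lfloor C_1^{-1}\log(T/C_0)\rfloor$ proves (1) for large $T$, and enlarging $C_{\theta_0}$ covers the remaining $T$. The display also shows that $\varepsilon(\pi_t)\to0$ almost surely. Appendix E deduces (2). ∎

## 5 Conclusions and Future Work

Under exploring starts and rewarded stopping, REINFORCE needs no modification to solve turn-based zero-sum games by self-play. In the proof, the constant learning rate keeps the order of improvement steps random as the policies become deterministic.

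The result has limits. It fails for simultaneous moves: near the mixed equilibrium of matching pennies with payoffs $\pm1$, every update moves the logits by a constant. Our exponent $\alpha$ may be extremely small, so (1) is not a polynomial bound in the size of the game. The theorem also does not contain that of Robertson et al. (2025), which needs neither of our assumptions. We do not know whether either assumption can be removed in games, or whether simultaneous *exact* softmax gradients converge in this setting.

## A Technical Tools

Write $\xi_t:=\theta_{t+1}-\theta_t$, and let $\mathbb E_t$ and $\mathbb P_t$ condition on the first $t$ episodes. The *movement* of a set of logits is the sum of their absolute increments.

By Assumption 3.2, each move continues the episode with probability at most some $\gamma<1$. Hence $V^\pi$ and $Q^\pi$ are Lipschitz in $\pi$. The expected number $\nu^\pi(s)$ of visits to $s$ lies in $[\rho(s),1/(1-\gamma)]$.

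Choose $g>0$ so that each $(s,a)$ ends the episode with $G_s\ge g$ with probability at least $g$. A *kick* at $(s,a)$ is an episode that starts at $s$, plays $a$, and ends at once with $G_s\ge g$. It has probability at least $c\,\pi(a|s)$.

**Lemma A.1** (One episode). *We have $\|\xi_t\|_1\le CN$. For some $\beta_0>0$,*

*(i) $\mathbb E_t\xi_t(s,a)=\eta_s\nu^{\pi_t}(s)\pi_t(a|s)A^{\pi_t}(s,a)$;*

*(ii) $\mathbb E_t\big[|\xi_t(s,a)|e^{\beta_0N}\big]\le Cp_t(s,a)$;*

*(iii) $\mathbb P_t(|\xi_t(s,a)|\ge c)\ge c\,p_t(s,a)$.*

*Proof.* The norm bound is immediate. For (i), condition the $h$-th summand of the update on $s_h=s$. The offset cancels.

For (ii), let $X_h:=\mathbb I[h<N,\ s_h=s]\,\big|\mathbb I[a_h=a]-\pi_t(a|s)\big|$. Then $\mathbb E_tX_h\le2\gamma^hp_t(s,a)$. Given the episode up to $a_h$, its remaining length has a geometric tail. If $\gamma e^{\beta_0}<1$, it follows that $\mathbb E_t[X_he^{\beta_0N}]\le C(\gamma e^{\beta_0})^hp_t(s,a)$. Now sum over $h$.

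For (iii), use a kick at $(s,a)$ if $\pi_t(a|s)\le1/2$, and otherwise a kick at any other action of $s$. Either changes $\theta(s,a)$ by at least $\eta_sg/2$. ∎

**Lemma A.2** (Drift). *Let $Y_t$ be the negative of a logit or the difference of two logits. Let $p^Y_t$ be the sum of $p_t$ over the logits involved. Suppose $\mathbb E_t[Y_{t+1}-Y_t]\ge c_0p_t^Y$ for $t<\tau$, and let $\beta$ be small enough in terms of $c_0$. If $F'>0$ and $\log F'$ is $\beta$-Lipschitz, then*
$$\mathbb E_t[F(Y_{t+1})-F(Y_t)]\ge\tfrac{c_0}2\,p^Y_tF'(Y_t)\qquad(t<\tau).$$
*In particular, $\mathbb P(Y_t\le Y_0-x\text{ for some }t\le\tau)\le e^{-\beta x}$.*

*Proof.* We have $|F(y+u)-F(y)-F'(y)u|\le\beta F'(y)u^2e^{\beta|u|}$. By Lemma A.1(ii), the expectation of this error is at most $C\beta p_t^YF'(Y_t)$ for small $\beta$. This gives the first claim. Taking $F(y)=-e^{-\beta y}$ shows that $e^{-\beta Y_{t\wedge\tau}}$ is a nonnegative supermartingale, which gives the second. ∎

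In every application, $c_0$ depends only on the game and the learning rates. Fix one $\beta\le1/2$ that works for all of them and also satisfies $\beta K\|\xi_t\|_1\le\beta_0N$.

**Lemma A.3** (Cost). *For every stopping time $\tau$,*
$$\mathbb E\sup_{t\le\tau}\Lambda(\theta_t)\le\Lambda(\theta_0)+C\,\mathrm{cost}(\tau),\qquad \tau\le2K\sup_{t\le\tau}\Lambda(\theta_t)^{1/\beta}\sum_{t<\tau}w_t .$$

*Proof.* Lemma A.1(ii) gives $\mathbb E_t|\Lambda(\theta_{t+1})-\Lambda(\theta_t)|\le Cw_t$, which proves the first bound.

For the second, let $-d\le0$ be the smallest logit at some state $s$. The largest is at most $(K_s-1)d$, and $e^{\beta K_sd}\le\Lambda$. The least likely action thus has probability between $\Lambda^{-1/\beta}/K$ and $1/2$. Hence $w_t\ge\Lambda(\theta_t)^{-1/\beta}/(2K)$. ∎

Call a stopping time *cheap* if its cost is at most $C\Lambda(\theta_0)$. By Lemma A.3 and the strong Markov property, cheap stopping times are almost surely finite, and a concatenation of boundedly many is cheap. Since $w_t\le\Lambda(\theta_t)$, a bounded number of episodes is cheap.

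**Lemma A.4** (Facts about the game).

*(i) $\mathrm{Gap}(\pi)\le C\varepsilon(\pi)$.*

*(ii) Suppose the actions that are not $B$-optimal, including those outside $B$, have total probability at most $\epsilon$ under $\pi$. Then $A^\pi(s,a)\le C\epsilon$ for every $a\in B_s$. If $a\in B_s$ is not $B$-optimal, then $A^\pi(s,a)\le-c+C\epsilon$.*

*(iii) Let $b$ be improving for $\sigma$ at $s$, and put $a=\sigma(s)$. If $\pi$ mixes $a$ and $b$ at $s$ and agrees with $\sigma$ elsewhere, then $A^\pi(s,b)-A^\pi(s,a)\ge c$.*

*(iv) From any deterministic profile in $B$, at most $C$ improving single switches within $B$ lead to a profile of $B$-optimal actions.*

*Proof.* (i) Follow the minimax value of the current state, replacing it by $G$ when the episode ends. Whatever player $+$ does against $\pi_-$, each move raises this quantity by at most $2R\varepsilon(\pi)$ in expectation. The expected number of moves is at most $1/(1-\gamma)$. The other player is symmetric.

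(ii) A profile supported on $B$-optimal actions has value $V^B$, since $V^B$ solves its evaluation equation. Now use Lipschitz continuity and the finiteness of the set of menus.

(iii) Suppose player $+$ owns $s$. For $e\in\{a,b\}$, write $Q^\pi(s,e)=u_e+r_eV^\pi(s)$, where $r_e\le\gamma$ is the probability of returning to $s$. Neither $u_e$ nor $r_e$ depends on the mixture. With $v_e:=u_e/(1-r_e)$,
$$A^\pi(s,e)=(1-r_e)(v_e-V^\pi(s)).$$
Since $V^\sigma(s)=v_a$ and $b$ is improving, $v_b>v_a$. Advantages average to zero, so $V^\pi(s)\in[v_a,v_b]$. The difference of advantages is therefore at least $(1-\gamma)(v_b-v_a)$. There are finitely many triples $(\sigma,s,b)$.

(iv) This is the Hoffman–Karp argument. Let player $-$ make improving switches while any exist. Each lowers the value vector, so this ends at a best response. If player $+$ now has an improving switch, make one, and repeat.

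After that switch, the Bellman operator that fixes player $+$'s strategy and minimizes for player $-$ raises the current value vector, strictly at one state. Its fixed point is therefore larger. So player $+$'s strategy never repeats. The procedure ends when no improving switch remains, that is, when the value vector solves the equation for $V^B$. ∎

## B Switching

*Proof of Lemma 3.4.* Put $a=\sigma(s)$ and $y_t=\theta_t(s,b)-\theta_t(s,a)$, so that $|y_0+L|\le M$. Call all logits other than these two *bystanders*. Fix $D>0$ with $e^{-\beta D}\le1/8$. Let $H=L-W$, where $W\ge M$ is chosen in Step 2 and depends only on $M$ and the standing data. The threshold $L_M$ is chosen last.

**Step 1: a head start.** Let
$$j_0=\Big\lceil\frac{2(M+W+D)}{\eta_sg}\Big\rceil,\qquad \epsilon=\min\Big\{\frac{\eta_sg}2,\frac1{4j_0}\Big\}.$$
A *round* succeeds at the first kick at $(s,b)$. It fails if, before that kick, the movement of all logits during the round exceeds $\epsilon$. Run rounds until one fails, in which case we stop altogether, or until a round ends with $y\ge-H+D$.

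For large $L$, a kick raises $y$ by an amount in $[\eta_sg,2\eta_sR]$. So at most $j_0$ rounds occur, and $\theta$ stays within bounded distance of $\theta_0$ until we stop. Each episode is thus a kick at $(s,b)$ with probability at least $ce^{-L}$, while $\sum_{s',a'}p_t(s',a')\le Ce^{-L}$.

If $\ell$ is the length of a round, then by Lemma A.1(ii) and Markov's inequality,
$$\mathbb P(\text{success})\ge ce^{-L}\,\mathbb E\ell,\qquad \mathbb P(\text{failure})\le C\epsilon^{-1}e^{-L}\,\mathbb E\ell .$$
The first bound gives $\mathbb E\ell\le Ce^L$, so the round is cheap and the two probabilities sum to one. Their ratio is bounded, so the round succeeds with probability at least $c$.

A kick moves the bystanders by at most $Ce^{-L}$. Hence, for large $L$ and with probability at least $c$, Step 1 ends with $-H+D\le y\le0$ and bystander movement at most $1/2$.

**Step 2: the crossing.** Continue until the first time $\tau$ at which $|y|>H$, or the bystander movement in this step exceeds $1/2$. Sums below run over the episodes of this step.

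Before $\tau$, conservation keeps $\theta(s,a)+\theta(s,b)$ within $1$ of its initial value. Since $|y_0|\ge L-M$,
$$\min\{\theta_t(s,a),\theta_t(s,b)\}\ge\theta_0(s,b)+\tfrac12(L-M-|y_t|-1). \tag{3}$$
Every other logit at $s$ is at most $\theta_0(s,b)+2M+1$. Every margin at another state is at least $L-M-1$.

Let $q_t=e^{-|y_t|}$. Let $r_t$ be the total probability of all actions other than $(s,b)$ and those of $\sigma$. The preceding bounds give
$$r_t\le C_Me^{-W/2}e^{-(H-|y_t|)/2}q_t, \tag{4}$$
where $C_M$ does not depend on $W$.

For large $W$, both $\pi_t(a|s)\pi_t(b|s)$ and $p_t^y$ are therefore within absolute constant factors of $q_t$. By Lemmas A.1(i) and A.4(iii),
$$\mathbb E_t[y_{t+1}-y_t]=2\eta_s\nu^{\pi_t}(s)\pi_t(a|s)\pi_t(b|s)\big(A^{\pi_t}(s,b)-A^{\pi_t}(s,a)\big)+O(r_t)\ge c_0p_t^y,$$
with $c_0$ independent of $M$.

Apply Lemma A.2 with $F'(y)=e^{-\beta|H-|y||}$. The range of $F$ has length at most $4/\beta$, so
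$$\mathbb E\sum q_te^{-\beta(H-|y_t|)}\le C, \tag{5}$$
with $C$ independent of $M$ and $W$. In particular, $\tau$ is finite almost surely. We draw three conclusions.

- By (4) and (5), the expected bystander movement is at most $CC_Me^{-W/2}$. Choose $W$ so that this movement exceeds $1/2$ with probability at most $1/8$.
- By Lemma A.2, $\mathbb P(y_\tau<-H)\le e^{-\beta D}\le1/8$.
- For $|y|\le H$ we have $(y+u-H)^+\le|u|e^{\beta|u|}e^{-\beta(H-|y|)}$. So (5) and Lemma A.1(ii) give $\mathbb E(y_\tau-H)^+\le C$.

Hence, with probability at least $1/2$, we have $y_\tau\in[H,H+C]$ and total bystander movement at most $1$. Both the sum and the difference of the two logits then match those of $\tilde\theta$ up to a constant.

It remains to bound the cost. Before $\tau$, each bystander has weight $e^{-\beta K_{s'}\theta(s',a')}\le C\Lambda(\theta_0)$, and the expected sum of the bystanders' $p_t$ is bounded. By (3) and $K_s\ge2$, the other two logits have weight at most $C\Lambda(\theta_0)e^{-\beta(H-|y_t|)}$. By (5), Step 2 is cheap. ∎

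## C Alignment

*Proof of Lemma 3.5.* Let $m_s$ be the average of $\theta_0(s,\cdot)$ over $B_s$, and define
$$z_t(s,a)=\theta_t(s,a)-m_s,\qquad \lambda_s=L/k_s,$$
$$x_t(s,a)=-z_t(s,a)-\lambda_s,\qquad Z_t(s)=\sum_ae^{z_t(s,a)}.$$
Thus $x$ measures how far a logit lies below its target, and
$$\pi_t(a|s)=e^{-\lambda_s-x_t(s,a)}/Z_t(s). \tag{6}$$

Let $\tau$ be the first $t$ at which one of the following occurs:

1. the movement of the logits outside $B$ exceeds $1$;
2. an action in $B$ that is not $B$-optimal has $z_t>-M_0/2$;
3. an action in $B$ has $x_t>M_2$;
4. $\sum_{u<t}1/Z_u(s)\ge\delta e^{\lambda_s}$ for some $s$;
5. $t=T:=\lfloor c_1e^L\rfloor$.

We choose $M_0$, $\delta\le1$, $M_2$, $c_1$ and $L_0$ in this order.

**Step 1: the policy stays near equilibrium.** For $t<\tau$, conservation gives $|\sum_{a\in B_s}z_t(s,a)|\le1$. So the largest $z_t(s,a)$ is at least $-1$, and $Z_t(s)\ge1/e$. Call an action attaining this maximum the *leader*.

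For large $M_0$ and $L_0$, the leader is $B$-optimal, and Lemma A.4(ii) applies with $\epsilon$ as small as we wish. By Lemma A.2, event 2 stops the process with probability at most $Ce^{-\beta M_0/2}\le1/20$.

Call an action *deep* if $x_t\ge-1$, and *shallow* otherwise. Before $\tau$, all actions outside $B$ are deep. For large $L_0$,
$$\sum_{t<\tau}1/Z_t(s)\le\delta e^{\lambda_s}+e\le2\delta e^{\lambda_s}.$$
So (6) gives
$$\sum_{t<\tau}\sum_{\text{deep}}\pi_t(a|s)\le C\delta. \tag{7}$$
By Lemma A.1(ii), we can choose $\delta$ so that event 1 stops the process with probability at most $1/20$.

**Step 2: an occupation bound.** We claim that
$$I:=\mathbb E\sum_{t<\tau}\sum_{\text{shallow}}p_t(s,a)e^{\beta x_t(s,a)}\le C, \tag{8}$$
with $C$ independent of $\delta$, $M_2$ and $c_1$. Note that $I$ is finite because $\tau\le T$.

Let $h(x)=\log(1+e^{\beta x})$ and $\Phi_t=\sum_{s,a}h(x_t(s,a))$. Fix $s$, and let $a^\circ$ be its leader. Since $\sum_a\pi(a|s)A^\pi(s,a)=0$, the first-order part of the drift of $\Phi$ at $s$ equals
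$$-\eta_s\nu^{\pi_t}(s)\sum_{a\ne a^\circ}\big[h'(x_t(s,a))-h'(x_t(s,a^\circ))\big]\pi_t(a|s)A^{\pi_t}(s,a).$$
Each bracket lies between $0$ and $\beta\min\{1,e^{\beta x_t(s,a)}\}$. Also, $\pi_t(a|s)\le2p_t(s,a)$ for $a\ne a^\circ$. Shallow actions belong to $B$, so their advantages are at most $C\epsilon$.

The remainder $h(x+u)-h(x)-h'(x)u$ is nonnegative by convexity. It is at least $ce^{\beta x}$ when $x<-1$ and $|u|\ge c$. By Lemma A.1(iii),
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge(c-C\epsilon)\sum_{\text{shallow}}p_te^{\beta x_t}-C\sum_{\text{deep}}p_t .$$
For small $\epsilon$, summing and using (7) gives
$$cI\le C+\mathbb E[\Phi_\tau-\Phi_0]. \tag{9}$$

By (7), actions outside $B$ contribute at most $C$ to the right side. For an action in $B$, hypothesis (a) gives $x_0\le0$. Fix $m\ge0$, and consider a step $u$ taken from $x$. It raises $(x-m)^+$ by at most $|u|$. If $x<-1$, it raises it by at most $|u|e^{\beta|u|}e^{\beta(x-m)}$. By Lemma A.1(ii) and (7),
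$$\mathbb E(x_\tau(s,a)-m)^+\le C+Ce^{-\beta m}I. \tag{10}$$

Since $h(x)\le h(m)+\beta(x-m)^+$, inequalities (9) and (10) give $cI\le C(1+m)+Ce^{-\beta m}I$. A large fixed $m$ proves (8). By (10), we can now choose $M_2$ so that event 3 stops the process with probability at most $1/20$.

**Step 3: most episodes are aligned.** For $m\ge1$, call $t<\tau$ *$m$-unsettled at $s$* if some action other than the leader has $x_t(s,a)<-m$. For such an action, (6) and $\beta\le1/2$ give
$$1/Z_t(s)=\pi_t(a|s)e^{\lambda_s+x_t(s,a)}\le2p_t(s,a)e^{\beta x_t(s,a)}e^{\lambda_s-m/2}.$$
So by (8),
$$\mathbb E\sum_{t\ m\text{-unsettled at }s}1/Z_t(s)\le Ce^{\lambda_s-m/2}. \tag{11}$$

We use (11) twice. First, choose $m$ so that, with probability at least $19/20$, the sum in (11) is below $\delta e^{\lambda_s}/2$ for every $s$. At every other time $t<\tau$, the leader at $s$ has $z_t\ge(k_s-1)(\lambda_s-m)-1$. Those times contribute at most $Te^{1+Km}e^{\lambda_s-L}$ to the sum in event 4. For small $c_1$, this is below $\delta e^{\lambda_s}/2$. So event 4 stops the process with probability at most $1/20$, and $\mathbb P(\tau=T)\ge4/5$.

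Second, before $\tau$ the leader has $z_t\le(k_s-1)(\lambda_s+M_2)+1$. Hence $Z_t(s)\le Ce^{L-\lambda_s}$. By (11), the expected number of times that are $m'$-unsettled at some state is at most $Ce^{L-m'/2}$. For large $L_0$ we have $T\ge c_1e^L/2$, so this number is at most $T/4$ for a large constant $m'$.

Therefore, with probability at least $4/5-1/4>1/2$, some $t<\tau$ is $m'$-unsettled at no state. The stopping time of the lemma is the first such $t$, or $\tau$ if there is none. At such a $t$:

- every non-leader in $B_s$ has $z_t=-\lambda_s+O(1)$;
- the leader has $z_t=(k_s-1)\lambda_s+O(1)$;
- every logit outside $B$ is within $1$ of its initial value.

Since $k_s\lambda_s=L$, these give the stated margins.

**Step 4: the cost.** Actions outside $B$ contribute at most $C\Lambda(\theta_0)$, by (7). An action in $B_s$ has weight $e^{\beta K_sx_t}e^{\beta K_s(\lambda_s-m_s)}$, with $x_t\le M_2$.

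If $s$ has an action $b\notin B_s$, then (b) gives $\lambda_s-m_s\le-\theta_0(s,b)$, so the second factor is at most $\Lambda(\theta_0)$. Otherwise $m_s=0$, and that factor equals $e^{\beta L}$. The cost bound now follows from (7) and (8). ∎

## D Growing the Menu

*Proof of Proposition 4.2.* Every $\theta$ is $(0,0)$-aligned on a menu of one greedy action per state. A menu can grow at most $\sum_sK_s$ times. So it suffices to prove two claims for each fixed $M$, starting from any $\theta_0$ that is $(L,M)$-aligned on $B$.

- **If $B$ is not full,** then at a cheap stopping time, with probability at least $c$, the parameter is aligned on a strictly larger menu. The new tolerance depends only on $M$ and the standing data.
- **If $B$ is full,** the conclusion of the proposition holds.

Let $W\ge M$ be a large constant, chosen below. If an action outside $B$ has margin at most $L+W$, add it to the menu, and the first claim holds at time $0$. So assume that all margins outside $B$ exceed $L+W$.

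**Step 1: steering to an equilibrium of the menu.** Let $z$ denote the current logits minus their current averages over $B_s$. We show that there is $M_3$, independent of $W$, such that the following hold at a cheap stopping time with probability at least $c$:
$$\begin{aligned}
z(s,a)&\ge-L/k_s-M_3&&\text{for }a\in B_s,\\
z(s,a)&\le-L/k_s-W+M_3&&\text{for }a\notin B_s,\\
z(s,a)&\le-M_0&&\text{for }a\in B_s\text{ not }B\text{-optimal}.
\end{aligned}\tag{12}$$
We distinguish two cases, using a large threshold $L_1$ that depends on $M$.

*Case $L\ge L_1$.* Apply Lemma 3.4 along the path of Lemma A.4(iv), and stop at the first failure. Each switch preserves alignment at level $L$, with a larger tolerance. The path has bounded length, so the final tolerance $M_4$ does not depend on $L$ or $W$. Take $L_1$ large enough for all these applications.

With probability at least $c$, we reach a $B$-optimal leader. The margins outside $B$ have then changed by a bounded amount. Each non-leader in $B_s$ has $|z(s,a)+L/k_s|\le2M_4$. So (12) holds once $L_1\ge K(M_0+2M_4)$.

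*Case $L<L_1$.* Initially $|z|\le C$ on $B$ and $z\le C-W$ outside $B$. Keep the initial centering for now, and fix a profile $\sigma^*$ of $B$-optimal actions. For each $s$ in turn, require $j$ consecutive kicks at $(s,\sigma^*(s))$, and stop if any other episode occurs.

Such a kick raises the logit of $\sigma^*(s)$ and lowers each other logit at $s$ by $\eta_sG_s\pi(a|s)$. So $\pi(\sigma^*(s)|s)$ only increases, and each required kick has probability at least $c$.

We check that a bounded $j$ suffices. Fix $b\in B_s\setminus\{\sigma^*(s)\}$, and suppose that $z(s,b)>-M_0$ still holds. Then the total fall of each $a\ne\sigma^*(s)$ is bounded, for the following reasons.

- Steps taken while $z(s,a)\le z(s,b)$ are no larger than the simultaneous steps of $b$, whose total is bounded.
- All other steps start above $-M_0$, and $z(s,a)$ decreases from a value at most $C$.

By conservation, $z(s,\sigma^*(s))\le C$, and hence $\pi(b|s)\ge c$. Each kick therefore lowers $z(s,b)$ by a constant, and a bounded $j$ brings it to $-M_0$ or below.

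The logits outside $B$ have only fallen, so the average over $B_s$ has risen, by a bounded amount. Recentering thus lowers all logits by a bounded amount. This gives (12).

**Step 2: realigning.** Take $W\ge(K+1)M_3+L_0$, and suppose that (12) holds.

If $B$ is not full, put
$$L'=\min\{-k_sz(s,b):\ s\in\mathcal S,\ b\notin B_s\}.$$
Then $L'\ge L+W-M_3$. By (12), the hypotheses of Lemma 3.5 hold at level $L'$, with equality in (b) for some $(s,b)$. With probability at least $1/2$, the parameter becomes $(L',M_1)$-aligned on $B$ together with $(s,b)$.

To see that this step is cheap, let $d=\max_a(-\theta(s,a))$ at that state when the step begins. Since $\sum_a\theta(s,a)=0$,
$$L'=-k_s\theta(s,b)-\sum_{a\notin B_s}\theta(s,a)\le K_sd .$$
Hence $e^{\beta L'}\le\Lambda(\theta)$. This proves the first claim.

If $B$ is full, apply Lemma 3.5 at level $L'=\max\{L+W,n\}$. The initial alignment gives $K_s\max_a(-\theta_0(s,a))\ge L-M$. So $e^{\beta L'}\le C\Lambda(\theta_0)+e^{\beta n}$, which is the required cost bound. On success, no mistake is a leader. Every mistake therefore has logit at most $-L'/K_s+2M_1\le-n/K+2M_1$. ∎

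## E Cumulative Exploitability

*Proof of (2).* Fix a mistake $(s,a)$, and let $S_t=\sum_{u<t}\pi_u(a|s)$. We showed that $\varepsilon(\pi_t)\to0$ almost surely. By Lemmas A.1(i) and A.4(ii), eventually $\mathbb E_t\xi_t(s,a)\le-2c\,\pi_t(a|s)$.

The conditional variance of $\xi_t(s,a)$ is at most $C\pi_t(a|s)$. By the martingale convergence theorem and the martingale strong law, the martingale part of $\theta_t(s,a)$ is $o(S_t)+O(1)$ almost surely. So there is an almost surely finite $X$ with
$$S_{t+1}-S_t=\pi_t(a|s)\le e^{\theta_t(s,a)}\le Xe^{-cS_t}\qquad\text{for all }t.$$

Since $S_{t+1}-S_t\le1$, the increments of $e^{cS_t}$ are at most $CX$. Thus $S_T\le c^{-1}\log(1+CXT)$. Summing over the mistakes and applying Lemma A.4(i) proves (2). ∎
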